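# Second-order Stein's lemma for parallel discrimination of a quantum channel from a full-rank jammed alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal error in asymmetric discrimination of two quantum states is known to second order. For quantum channels, already the first-order term requires regularization, so the central limit theorem does not apply directly. We determine the second-order term for parallel testers with arbitrary entangled inputs, in finite dimensions. The null channel is arbitrary and is not jammed. The alternative may have a second input controlled by an entangled jammer, and we assume that its Choi operator is positive definite for at least one jammer state. At every fixed type-I error $\varepsilon\in(0,1)$, the optimal type-II error satisfies
$$-\log\beta_{n,\varepsilon}=nD_*+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).$$
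The dispersion $V_\varepsilon$ takes at most two values, which are second derivatives of optimal analytic curves for one channel use. We assume neither additivity nor uniqueness of the optimal input. A trivial jammer gives the second-order Stein's lemma for ordinary parallel channel discrimination with a full-rank alternative. Under the same assumptions, the dispersion of every unitary null channel is zero.

## 1 Introduction

### 1.1 Background and motivation

Stein's lemma gives the exponential rate of the type-II error, and its second-order refinement describes how this error depends on the tolerated type-I error. For $n$ copies of two states,
$$-\log\beta_{n,\varepsilon}=nD(\rho\|\sigma)+\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\varepsilon)+O(\log n),\tag{1}$$
where $V$ is the relative entropy variance and $\Phi$ is the standard normal distribution function. The classical result is due to Strassen [Str62]. The quantum result is due to Tomamichel and Hayashi [TH13] and to Li [Li14].

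For channels, the tester also chooses the input. The Stein exponent is then a regularized relative entropy [WW19], and the regularization is necessary [FFRS20]. An input may instead be controlled by an adversary [FFF25]. Fang, Cao, Cheng, Gao and Hayashi [FCC+26] combined the two situations in minimax games between a tester and a jammer. They found the vanishing-error exponents and asked for fixed-error results in the remaining games, among them those with an entangled tester.

Without a jammer, the strong converse has since been proved by Gao, Ji and Liu [GJL26], Wang and Yang [WY26], and Schmitt and Sutter [SS26]. The work closest to ours is that of Xu and Fang [XF26]. For an alternative with positive definite Choi operator, they use complex interpolation to obtain an explicit rate at which the regularized Rényi divergence converges at order one.

Rényi estimates bound the correction to the first-order term but do not identify it. Nor can one apply (1) to blocks of fixed length, since a block that is slightly suboptimal loses an amount linear in $n$. This leaves the following question.

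> *Does channel discrimination obey a Gaussian law at second order, even when the optimal strategies are correlated across all channel uses?*

### 1.2 Game model

Let $\mathcal N\in\mathrm{CPTP}(A\!:\!B)$ be the null channel and $\mathcal M\in\mathrm{CP}(AE\!:\!B)$ the alternative. The tester chooses a pure state $\psi$ on $A^nR$ and an effect $0\le T\le I$ on $B^nR$. Under the alternative, the jammer supplies any state $\omega$ on $E^n$. Define
$$\beta_{n,\varepsilon}:=\inf_{\psi,T}\Big\{\max_{\omega}\operatorname{Tr}\big[T\mathcal M^{\otimes n}(\psi\otimes\omega)\big]:\ \operatorname{Tr}\big[T\mathcal N^{\otimes n}(\psi)\big]\ge1-\varepsilon\Big\}.\tag{2}$$
This is the game of [FCC+26] between an entangled tester and a secret entangled jammer, for a null channel that ignores $E$. It describes the verification of a device that is either correct or partly under adversarial control. Trivial $E$ gives ordinary parallel channel discrimination.

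We make one assumption throughout.

> **(FR)** For some state $\omega_0$ on $E$, the Choi operator of $\mathcal M(\,\cdot\otimes\omega_0)$ is positive definite.

Every alternative channel satisfies (FR) after arbitrarily weak depolarizing noise on its output.

### 1.3 Main results

> **Result 1 (Second-order Stein's lemma, informal).** For the game (2) under (FR), there are constants $D_*$ and $0\le V_-\le V_+<\infty$ such that, for every $\varepsilon\in(0,1)$,
> $$-\log\beta_{n,\varepsilon}=nD_*+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).$$
> Here $V_\varepsilon=V_-$ for $\varepsilon<1/2$ and $V_\varepsilon=V_+$ otherwise.

Theorem 4 specifies the constants. We know of no earlier second-order expansion for general quantum input channels in the regularized regime. Two dispersions also appear in channel coding when the optimal input is not unique [Str62, Hay09].

> **Result 2 (Consequences, informal).** Under the same assumptions, the expansion is unchanged if the entangled jammer is public, or if the secret jammer is restricted to IID inputs. If the null channel is unitary, then $V_-=V_+=0$.

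The proof replaces the log-likelihood ratio by a pair of matrix-valued analytic curves, one for each player. Optimality forces the tester's curve to continue analytically across the boundary of its domain, where its second derivative defines a variance. Averaging tensor powers along this curve gives the achievability bound.

The main difficulty is the converse. The jammer's curve need not be smooth on input directions that an optimal tester does not use. We regularize it at a cost of order $n^{-1/2}$ per channel use, with an arbitrarily small constant. Its remaining irregularity is then dominated by the loss that a tester suffers from using those directions.

Several ideas come from elsewhere. Approximation of Stinespring isometries in operator norm appears in recent work on channel discrimination [Gou26, WY26]. Interpolation duality is due to Calderón [Cal64], and Beigi [Bei13] applied interpolation to Rényi divergences. The tensorization in Lemma 1(b) follows [FFF25]. Reflection of an extremal pair is modeled on Lempert's stationary discs [Lem81]. The regularization is the logarithmic barrier of semidefinite programming. The broad mixture in Section 5.1 plays the role of a large reference frame, as in [Åbe14].

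### 1.4 Organization of the paper

Section 2 collects standard tools. Section 3 defines the curves and states the main theorem. Section 4 establishes their regularity, and Section 5 proves the theorem. Section 6 treats other game models and special channels, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and conventions

All spaces are finite dimensional, logarithms are natural, and $d:=\dim A$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $\operatorname{Re}X:=(X+X^\dagger)/2$. For a single-site operator $S$, put
$$S^{\rm av}:=\frac1n\sum_{i=1}^nS_i,\qquad \widehat S:=\frac1{\sqrt n}\sum_{i=1}^nS_i.$$
The symbol $\xi$ denotes a standard normal variable. Constants $C,c>0$ may change between lines. They never depend on $n$ or on the parameters $\theta,\mu$ introduced later.

Fix a Stinespring isometry $U:A\to BF$ of $\mathcal N$. Let $\mathcal J(\omega)$ be the Choi operator of $\mathcal M(\,\cdot\otimes\omega)$, so that $\mathcal J$ is a completely positive map from $E$ to $AB$. For $X:A^n\to B^nF^n$, let $\check X$ be the same array with rows indexed by $A^nB^n$ and columns by $F^n$. Then $\check X\check X^\dagger$ is the Choi operator of $\operatorname{Tr}_{F^n}X(\cdot)X^\dagger$. An operator $\Xi:B^nF^n\to A^n$ is identified with the functional $X\mapsto\operatorname{Tr}\Xi X$.

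### 2.2 Standard tools

For $P\ge0$ and a compact convex set $\mathcal S$ of positive semidefinite operators, Alberti's formula [Alb83] and Sion's minimax theorem give
$$\max_{S\in\mathcal S}\|\sqrt P\sqrt S\|_1=\inf_{Z>0}\frac12\Big(\operatorname{Tr}PZ^{-1}+\max_{S\in\mathcal S}\operatorname{Tr}SZ\Big).\tag{3}$$

If $\|L\|_1\le1$, $\|W\|\le1$ and $\operatorname{Tr}LW=1$, then
$$\rho:=LW\ \text{is a state},\qquad L=\rho W^\dagger,\qquad W^\dagger W\rho=\rho.\tag{4}$$
Indeed, if $L=\sum_js_j|a_j\rangle\langle b_j|$ is a singular value decomposition with $s_j>0$, equality forces $Wa_j=b_j$ and $W^\dagger b_j=a_j$.

Let $\mathbb S:=\{0<\operatorname{Re}z<1/2\}$ and $\mathbb S_2:=\{|\operatorname{Re}z|<1/2\}$, and write $f^\#(z):=f(-\bar z)^\dagger$. We use the following classical facts.

* A bounded analytic function on $\mathbb S$ has boundary values almost everywhere. If their norms are at most $m_0$ on the left line and $m_1$ on the right line, then $\|f(z)\|\le m_0^{1-2\operatorname{Re}z}m_1^{2\operatorname{Re}z}$ (three-lines theorem).
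* Bounded analytic functions on the two sides of a line continue each other if their boundary values agree almost everywhere.
* If $h\ge0$ is harmonic on $\mathbb S$, then $h(x)/\tan\pi x$ is nonincreasing on $(0,1/2)$ (Harnack's inequality).
* If $f\ge0$ and $|f''|\le C$ on $\mathbb R$, then $|f'|^2\le2Cf$, so $\sqrt f$ is Lipschitz (Glaeser's inequality).

## 3 Analytic curves and the second-order theorem

This section translates the game into a comparison of two norms, and then defines the coefficients of the expansion.

### 3.1 Operational correspondence

For $X:A^n\to B^nF^n$, define
$$\|X\|_{\mathcal M}:=\inf\{\lambda\ge0:\ \check X\check X^\dagger\le\lambda^2\mathcal J^{\otimes n}(\omega)\text{ for some state }\omega\},$$
and let $\|\cdot\|_{\mathcal M}^*$ be its dual.

**Lemma 1.**

(a) $\|\cdot\|_{\mathcal M}$ is a norm.

(b) For one-use operators, $\|X^{\otimes n}\|_{\mathcal M}\le\|X\|_{\mathcal M}^n$ and $\|\Xi^{\otimes n}\|_{\mathcal M}^*\le(\|\Xi\|_{\mathcal M}^*)^n$.

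(c) Let $P_n$ be a fixed polynomial in operators of the form $S^{\rm av}$ or $\widehat S$. If the operators $S$ act on $A$, then $\|XP_n\|_{\mathcal M}\le\operatorname{poly}(n)\|X\|_{\mathcal M}$. If they act on $BF$, the same bound holds for $P_nX$.

*Proof.* (a) Finiteness follows from (FR). Homogeneity and definiteness are clear. The triangle inequality follows by mixing jammer states and using
$$(\check X+\check Y)(\check X+\check Y)^\dagger\le(a+a')\big(\check X\check X^\dagger/a+\check Y\check Y^\dagger/a'\big),\qquad a,a'>0.$$

(b) The first bound uses an IID jammer. For the second, write $\operatorname{Tr}\Xi X=\operatorname{Tr}Y^\dagger\check X$. The condition $\check X\check X^\dagger\le\mathcal J(\omega)$ says that $\check X$ is $\mathcal J(\omega)^{1/2}$ times a contraction. Hence $\|\Xi\|_{\mathcal M}^*=\max_\omega\|\mathcal J(\omega)^{1/2}Y\|_1$. For every $Z>0$, Cauchy–Schwarz gives
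$$\|\Xi^{\otimes n}\|_{\mathcal M}^*\le\big(\operatorname{Tr}[YY^\dagger Z^{-1}]\,\|\mathcal J^\dagger(Z)\|\big)^{n/2}.$$
Now use the inequality of arithmetic and geometric means, and (3).

(c) Expand $P_n$ into polynomially many product terms. Each replaces $\check X$ by $O\check XO'$. Here $O$ and $O'$ have bounded norm, and $O$ acts on a set $J$ of boundedly many sites. If $\check X\check X^\dagger\le\mathcal J^{\otimes n}(\omega)$, the new Choi operator is at most
$$C\,O\mathcal J^{\otimes n}(\omega)O^\dagger\le C\,I_J\otimes\operatorname{Tr}_J\mathcal J^{\otimes n}(\omega)\le C\,\mathcal J^{\otimes n}(\omega_0^{\otimes J}\otimes\operatorname{Tr}_J\omega).$$
The last step uses (FR). ∎

**Lemma 2.**

(a) For a tester $(\psi,T)$ with worst-case type-II error $\beta$, put $\|X\|_T:=\|T^{1/2}X\psi\|$. Then $\|U^{\otimes n}\|_T^2$ is the probability of accepting the null when it is true, and
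$$\|X\|_T\le\min\{\|X\|,\sqrt\beta\,\|X\|_{\mathcal M}\}.$$

(b) If $\|\Xi\|_1=1$ and $|\operatorname{Tr}\Xi U^{\otimes n}|\ge\sqrt{1-\varepsilon}+\delta$ with $\delta>0$, then $\beta_{n,\varepsilon}\le9\delta^{-2}(\|\Xi\|_{\mathcal M}^*)^2$.

*Proof.* Part (a) follows from the definitions. For (b), a singular value decomposition gives unit vectors $\psi$ on $A^nR$ and $\varphi$ on $B^nF^nR$ with $\operatorname{Tr}\Xi X=\langle\varphi|X|\psi\rangle$. As in Lemma 1(b),
$$m:=\|\Xi\|_{\mathcal M}^*=\max_\omega\big\|\varphi_{B^nR}^{1/2}\,\mathcal M^{\otimes n}(\psi\otimes\omega)^{1/2}\big\|_1.$$
By (3), some $Z>0$ on $B^nR$ satisfies $\langle\varphi|Z^{-1}|\varphi\rangle\le3m$ and $\operatorname{Tr}Z\mathcal M^{\otimes n}(\psi\otimes\omega)\le3m$ for all $\omega$. Let $T$ be the spectral projector of $Z$ onto $[\delta^2/3m,\infty)$. Its type-II error is at most $9m^2/\delta^2$. Also $\|(I-T)\varphi\|\le\delta$, so $\|TU^{\otimes n}\psi\|\ge\sqrt{1-\varepsilon}$. ∎

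### 3.2 Statement of the theorem

**Definition 3.** Let $\mathscr W$ and $\mathscr L$ be the sets of bounded analytic functions on $\mathbb S$, with values $W(z):A\to BF$ and $L(z):BF\to A$ respectively, such that for almost every real $t$,
$$\|W(it)\|\le1,\quad\|W(\tfrac12+it)\|_{\mathcal M}\le1,\qquad\|L(it)\|_1\le1,\quad\|L(\tfrac12+it)\|_{\mathcal M}^*\le1.$$
Let $\mathscr L_U$ consist of those $L\in\mathscr L$ that extend analytically near $0$ and satisfy $\operatorname{Tr}L(0)U=1$. For such a curve, put
$$K_L(z):=\log\operatorname{Tr}L(z)U,\qquad\rho_L:=L(0)U.$$

By (4), $\rho_L$ is a state on $A$ and $L(0)=\rho_LU^\dagger$. The number $K_L'(0)$ is real, because $\operatorname{Re}K_L(it)\le0$. Define
$$D_*:=\sup_{L\in\mathscr L_U}K_L'(0),$$
and let $\mathscr L_*$ be the set of maximizers.

> **Theorem 4 (Second-order Stein's lemma).** Let $\mathcal N\in\mathrm{CPTP}(A\!:\!B)$, and let $\mathcal M\in\mathrm{CP}(AE\!:\!B)$ satisfy (FR). Then $\mathscr L_*$ is nonempty, $K_L''(0)$ is real and nonnegative on $\mathscr L_*$, and
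> $$V_-:=\min_{L\in\mathscr L_*}K_L''(0),\qquad V_+:=\max_{L\in\mathscr L_*}K_L''(0)$$
> exist. For every $\varepsilon\in(0,1)$, the error in (2) satisfies
> $$-\log\beta_{n,\varepsilon}=nD_*+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+o(\sqrt n),\tag{5}$$
> where $V_\varepsilon=V_-$ for $\varepsilon<1/2$ and $V_\varepsilon=V_+$ for $\varepsilon\ge1/2$.

Thus $D_*$ is the Stein exponent. For trivial $E$, it equals the regularized channel relative entropy [WW19]. With a jammer, it equals the regularized minimax relative entropy of [FCC+26, Section 4] whenever the max-relative entropy assumption made there holds.

## 4 Regularity of optimal curves

The following proposition contains the one-use analysis. For $L\in\mathscr L_*$, write $\widetilde L(z):=e^{-D_*z}L(z)$.

> **Proposition 5.** Let $\mu$ run through a positive sequence tending to zero. After passing to a subsequence, there exist
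>
> * an operator $b:A\to BF$ with $U^\dagger b=0$, and a Hermitian operator $\mathsf h$ on $A$;
> * curves $W_\mu\in\mathscr W$, numbers $D_\mu\in[D_*,D_*+d\mu]$, and operators $0\le H_\mu\le CI$,
>
> with the following properties. Put $\mathsf v:=b^\dagger b$ and $\widetilde W_\mu(z):=e^{D_\mu z}W_\mu(z)$.
>
> (a) Every $L\in\mathscr L_*$ satisfies
> $$K_L''(0)=\operatorname{Tr}\rho_L\mathsf v=-\operatorname{Tr}\widetilde L'(0)b,\qquad\operatorname{Tr}\rho_L\mathsf h=0.\tag{6}$$
>
> (b) Fix $\ell>0$. For small $\mu$, the curve $\widetilde W_\mu$ extends analytically to $|z|\le\ell\mu$, with $\widetilde W_\mu(0)=U$. Uniformly for $z,z'$ in this disc,
> $$\widetilde W_\mu(z)^\dagger\widetilde W_\mu(z')=I+(\bar z+z')H_\mu^{1/2}\big(I+o(1)\big)H_\mu^{1/2}+Q(z,z')\tag{7}$$
> as $\mu\to0$, where $Q(z,z'):=\tfrac12(\bar z+z')^2\mathsf v+i(z'^2-\bar z^2)\mathsf h$.

The position of the error term in (7) is essential. It is small relative to $H_\mu$, which measures the first-order loss of each input direction. We first construct optimal curves, and then prove the proposition in Section 4.2.

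### 4.1 Technical preparations

Choose $\kappa\ge1$ with $\kappa^{-1}\|X\|\le\|X\|_{\mathcal M}\le\kappa\|X\|$ for one use. By the three-lines theorem, an analytic $W$ belongs to $\mathscr W$ exactly when
$$\|W(z)\|\le\kappa^{2\operatorname{Re}z},\qquad\|W(z)\|_{\mathcal M}\le\kappa^{1-2\operatorname{Re}z}\qquad(z\in\mathbb S).\tag{8}$$
The same holds for $\mathscr L$ with the dual norms. By Montel's theorem, both sets are compact under locally uniform convergence.

We always have $|\operatorname{Tr}L(z)W(z)|\le1$. Call a pair $(W,L)$ *complementary* if $\operatorname{Tr}L(z)W(z)\equiv1$.

**Lemma 6 (Reflection).** For a complementary pair, $L$ and $\sigma:=LW$ extend analytically to $\mathbb S_2$, with norms at most $\kappa^3$. Each $\sigma(it)$ is a state, $\sigma^\#=\sigma$, and $W\sigma=L^\#$ on $\mathbb S$.

*Proof.* By (4), $\sigma(it)$ is a state and $L(it)=\sigma(it)W(it)^\dagger$ for almost every $t$. Continue $\sigma$ to the left by $\sigma^\#$. Then continue $L$ by $\sigma W^\#$. ∎

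For $0<\theta<1/2$, let $\|\cdot\|_\theta$ be the norm with unit ball $\{W(\theta):W\in\mathscr W\}$. Calderón's duality theorem [Cal64], [BL76, Corollary 4.5.2] states that, in finite dimensions, its dual unit ball is $\{L(\theta):L\in\mathscr L\}$. The theorem is usually formulated for functions continuous up to the boundary. Our classes give the same closed balls, because they contain those functions and still satisfy $|\operatorname{Tr}LW|\le1$. From (8) and the curve $\kappa^{-2z}X/\|X\|$, we get
$$\kappa^{-2\theta}\|X\|\le\|X\|_\theta\le\kappa^{2\theta}\|X\|.\tag{9}$$

A pair is *norming* for $X\ne0$ at $\theta$ if $W(\theta)=X/\|X\|_\theta$ and $\operatorname{Tr}L(\theta)X=\|X\|_\theta$. Norming pairs exist by duality. They are complementary by the maximum principle.

For Hermitian $H$ on $A$, define
$$\Lambda(H):=\sup_{L\in\mathscr L_U}\big[K_L'(0)+\operatorname{Tr}\rho_LH\big],\qquad\Lambda_\theta(H):=\frac{\|U(I+\theta H)\|_\theta-1}{\theta}.$$

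**Lemma 7.** Let $\theta\to0$ and $H_\theta\to H$ along a sequence, and let $(W_\theta,L_\theta)$ be norming for $U(I+\theta H_\theta)$ at $\theta$. Then $\Lambda_\theta(H_\theta)\to\Lambda(H)$. Every limit point $(W,L)$ is complementary, and $L\in\mathscr L_U$ attains $\Lambda(H)$. Moreover, for $0<x\le1/4$,
$$\operatorname{Re}U^\dagger W(x)\ge I-x\big(\Lambda(H)I-H\big)-Cx^2I,\qquad\|W(x)-U\|\le C\sqrt x,\tag{10}$$
where $C$ is uniform for bounded $H$.

*Proof.* Every $L\in\mathscr L_U$ satisfies
$$1+\theta\Lambda_\theta(H_\theta)\ge\operatorname{Re}\operatorname{Tr}L(\theta)U(I+\theta H_\theta).$$
Taylor expansion gives $\liminf\Lambda_\theta(H_\theta)\ge\Lambda(H)$.

Now take any convergent subsequence of pairs. By Lemma 6, $L_\theta\to L$ locally uniformly on $\mathbb S_2$. The numbers $\Lambda_\theta(H_\theta)$ are bounded by (9), so $\operatorname{Tr}L(0)U=1$. Since $\operatorname{Re}\operatorname{Tr}L_\theta(0)U\le1$,
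$$\Lambda_\theta(H_\theta)\le\operatorname{Re}\operatorname{Tr}\big[L_\theta'(0)U+L_\theta(0)UH_\theta\big]+O(\theta).$$
The right side tends to $K_L'(0)+\operatorname{Tr}\rho_LH\le\Lambda(H)$. This proves convergence and attainment.

For a unit vector $a$, the function $h_\theta(z):=1-\operatorname{Re}\big[\kappa^{-2z}\langle a|U^\dagger W_\theta(z)|a\rangle\big]$ is harmonic and nonnegative. Moreover, $h_\theta(\theta)/\theta\to2\log\kappa+\Lambda(H)-\langle a|H|a\rangle$. Harnack's inequality yields, in the limit,
$$1-\kappa^{-2x}\operatorname{Re}\langle a|U^\dagger W(x)|a\rangle\le\frac{\tan\pi x}{\pi}\big(2\log\kappa+\Lambda(H)-\langle a|H|a\rangle\big).$$
This gives the first bound in (10). The second follows by expanding $(W(x)-U)^\dagger(W(x)-U)$ and using (8). ∎

**Lemma 8.**

(a) If $W\in\mathscr W$ satisfies (10) with $H=0$, it is complementary to every $L\in\mathscr L_*$. Consequently, $\mathscr L_*$ is nonempty and compact under locally uniform convergence on $\mathbb S_2$.

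(b) For Hermitian $S$, as $a\downarrow0$,
$$\Lambda(aS)\le D_*+a\max_{L\in\mathscr L_*}\operatorname{Tr}\rho_LS+o(a).$$

*Proof.* (a) Expand $L(x)=\rho_LU^\dagger+xL'(0)+O(x^2)$. By (10),
$$\operatorname{Re}\operatorname{Tr}L(x)W(x)\ge1-xD_*+xK_L'(0)-O(x^{3/2})=1-o(x).$$
The nonnegative harmonic function $1-\operatorname{Re}\operatorname{Tr}LW$ therefore vanishes, by Harnack's inequality. Lemma 7 supplies such a $W$ and an element of $\mathscr L_*$. Lemma 6 then gives compactness.

(b) Let $L_a$ be a maximizer for $\Lambda(aS)$ supplied by Lemma 7. These curves are uniformly bounded on $\mathbb S_2$, and $K_{L_a}'(0)\to D_*$. Thus their limit points lie in $\mathscr L_*$. Finally, $\Lambda(aS)\le D_*+a\operatorname{Tr}\rho_{L_a}S$. ∎

### 4.2 Proof of Proposition 5

***Barrier construction.*** Fix $\mu\le1$. For small $\theta$, minimize the convex function $\Lambda_\theta(H)-\mu\log\det H$ over $H>0$. By (9), $\Lambda_\theta(H)\ge\|H\|/\kappa-2\log\kappa$ and $\Lambda_\theta(I)\le C$. Hence a minimizer $H_\theta$ exists and has norm at most $C$.

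The first-order condition provides a norming pair with $\operatorname{Re}(L_\theta(\theta)U)=\mu H_\theta^{-1}$. In particular, $H_\theta\ge(\mu/\kappa)I$. Let $\theta\to0$ along a subsequence. Lemma 7 gives $0<H_\mu\le CI$ and a complementary pair $(W_\mu,L_\mu)$ satisfying (10), with
$$\rho_\mu:=\rho_{L_\mu}=\mu H_\mu^{-1},\qquad D_\mu:=\Lambda(H_\mu)=K_{L_\mu}'(0)+d\mu.\tag{11}$$
It follows that $D_*\le D_\mu\le D_*+d\mu$. For $L\in\mathscr L_*$, the inequality $D_*+\operatorname{Tr}\rho_LH_\mu\le D_\mu$ gives $\operatorname{Tr}\rho_L\rho_\mu^{-1}\le d$. Therefore
$$\rho_L\le d\rho_\mu.\tag{12}$$

***Uniform estimates.*** In this step we drop the index $\mu$ from curves and operators. Put $\widetilde L:=e^{-D_\mu z}L$, $\sigma:=LW$ and $\Delta:=\widetilde W-U$. By Lemma 6,
$$p:=\widetilde L^\#-U\sigma\tag{13}$$
is analytic and uniformly bounded on $\mathbb S_2$. It vanishes at $0$ and equals $\Delta\sigma$ on $\mathbb S$.

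We have $\sigma(0)=\rho$ by (10). Work in an eigenbasis of $\rho$, whose eigenvalues satisfy $\lambda_j\ge c\mu$. Apply Glaeser's inequality to $t\mapsto\langle a|\sigma(it)|a\rangle$ and polarize. For $|z|\le1/4$, this gives
$$\rho\le2\sigma(it)+Ct^2I,\qquad|(\sigma(z)-\rho)_{jk}|\le C|z|\big(\sqrt{\lambda_j}+\sqrt{\lambda_k}\big)+C|z|^2.\tag{14}$$

The second bound shows that $\|\rho^{-1/2}\sigma(z)\rho^{-1/2}-I\|\le1/2$ for $|z|\le c\sqrt\mu$. On this disc, $\widetilde W=\widetilde L^\#\sigma^{-1}$ is analytic and has norm at most $C/\mu$. By (4), it is an isometry on the imaginary diameter, so $\widetilde W^\#\widetilde W=I$ on the disc.

Compare Taylor coefficients in this identity. They show that $U^\dagger\Delta'(0)$ is Hermitian and that $\mathsf c_\mu:=\frac12U^\dagger\Delta''(0)$ satisfies
$$\mathsf c_\mu+\mathsf c_\mu^\dagger=\Delta'(0)^\dagger\Delta'(0).\tag{15}$$
By (10), $U^\dagger\Delta'(0)\ge H$. Differentiating $\operatorname{Tr}\widetilde L\widetilde W=1$ and using (11) gives $\operatorname{Tr}\rho U^\dagger\Delta'(0)=d\mu=\operatorname{Tr}\rho H$. Since $\rho>0$,
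$$U^\dagger\Delta'(0)=H,\qquad U^\dagger p'(0)=H\rho=\mu I.\tag{16}$$

Put $\Omega(z):=U^\dagger\Delta(z)-zH$. We claim that, on the imaginary diameter,
$$\|\Delta(it)\rho^{1/2}\|\le C|t|,\qquad\|\rho^{1/2}\Omega(it)\rho^{1/2}\|\le Ct^2.\tag{17}$$
For the first bound, (4) gives
$$\operatorname{Tr}\Delta(it)\sigma(it)\Delta(it)^\dagger=2-2\operatorname{Re}\operatorname{Tr}\widetilde L(it)U.\tag{18}$$
The right side is nonnegative, vanishes at $0$, and has uniformly bounded second derivative. It is therefore at most $Ct^2$. Combine this with (14) and $\|\Delta(it)\|\le2$.

For the second bound, let $Y:=U^\dagger\Delta(it)=-\Delta(it)^\dagger\widetilde W(it)$. These two expressions show that $|Y_{jm}|$ is bounded by each of $C|t|/\sqrt{\lambda_m}$, $C|t|/\sqrt{\lambda_j}$ and $2$. Equations (13) and (16) give
$$\Omega(it)\rho=O(t^2)-Y(\sigma(it)-\rho).$$
Using (14) in the sum over $m$, we obtain
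$$\lambda_k|\Omega(it)_{jk}|\le Ct^2\big(1+\sqrt{\lambda_k/\lambda_j}\big).$$
This bounds the entries required in (17) when $\lambda_j\le\lambda_k$. The other entries follow from $\Omega(it)+\Omega(it)^\dagger=-\Delta(it)^\dagger\Delta(it)$ and the first bound.

We next move off the axis. The analytic functions $\Delta(z)\rho^{1/2}/z$ and $\rho^{1/2}\Omega(z)\rho^{1/2}/z^2$ have norm at most $C\mu^{-2}$ on the disc and at most $C$ on its imaginary diameter. In either half-disc, the harmonic measure of the semicircle at $z$ is $O(|z|/\sqrt\mu)$. The logarithm of the norm is subharmonic, and $\mu^{1/6}\log(1/\mu)\to0$. Hence both functions are bounded by a constant on $|z|\le\mu^{2/3}$. Cauchy's estimates now give, for $|z|=O(\mu)$,
$$\|(\Delta(z)-z\Delta'(0))\rho^{1/2}\|=o(\mu),\qquad\|\rho^{1/2}(\Omega(z)-z^2\mathsf c_\mu)\rho^{1/2}\|=o(\mu^2).\tag{19}$$

***The limiting curve.*** Restore the index $\mu$. Pass to a subsequence along which $W_\mu,L_\mu,H_\mu$ converge to $W_0,L_0,H_0$, and ordered eigenbases of $\rho_\mu$ converge. Then $L_0\in\mathscr L_*$ by (11). Since $H_\mu\ge0$, the curve $W_0$ satisfies (10) with $H=0$.

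Let $\sigma_0,p_0,\rho_0$ be the corresponding limits, and let $\Pi$ project onto the support of $\rho_0$. By (16), $H_0\Pi=0$ and $U^\dagger p_0'(0)=0$. With the inverse taken on the support, define
$$b:=p_0'(0)\rho_0^{-1},\qquad\mathsf c:=\tfrac12\Pi U^\dagger p_0''(0)\rho_0^{-1}.$$
Then $U^\dagger b=0$.

The function $\Delta_0(z):=e^{D_*z}W_0(z)-U$ satisfies $\Delta_0(x)=O(\sqrt x)$ for real $x\downarrow0$. We claim the sharper estimates
$$\Delta_0(x)\Pi=xb+O(x^{3/2}),\quad\Pi U^\dagger\Delta_0(x)=O(x^{3/2}),\quad\Pi U^\dagger\Delta_0(x)\Pi=x^2\mathsf c+O(x^{5/2}).\tag{20}$$
The first follows from
$$\Delta_0(x)\rho_0=p_0(x)-\Delta_0(x)(\sigma_0(x)-\rho_0).\tag{21}$$
For the second, use $\widetilde L_0\Delta_0=-p_0^\#U=O(x^2)$ and $\widetilde L_0(x)=\rho_0U^\dagger+O(x)$. For the third, multiply (21) by $\Pi U^\dagger$ and use the second.

***Proof of (a).*** Let $L\in\mathscr L_*$. It is complementary to $W_0$ by Lemma 8. Define $\sigma=LW_0$ and $p=\widetilde L^\#-U\sigma$ for this pair, so that $p=\Delta_0\sigma$ on $\mathbb S$.

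By (12), $\rho_L$ is supported in $\Pi$. Positivity of $\sigma(it)$ then forces
$$(I-\Pi)\sigma'(0)(I-\Pi)=0.\tag{22}$$
Together with (20), this gives
$$\operatorname{Tr}\sigma'(0)U^\dagger\Delta_0(x)=O(x^{3/2}).\tag{23}$$
Equation (20) also gives $p'(0)=b\rho_L$. Since $\widetilde L=\sigma U^\dagger+p^\#$,
$$\widetilde L'(0)=\sigma'(0)U^\dagger-\rho_Lb^\dagger.\tag{24}$$
In particular, $\operatorname{Tr}\widetilde L'(0)b=-\operatorname{Tr}\rho_L\mathsf v$.

We now use the invariance of $\mathscr W$ under vertical translations. For real $s$, we have $|\operatorname{Tr}L(z)W_0(z+is)|\le1$, and the trace equals $1$ at $s=0$. Thus the analytic function $\operatorname{Tr}LW_0'=-\operatorname{Tr}L'W_0$ is real on $\mathbb S$, and hence constant. Letting $z=x\downarrow0$ shows that $\operatorname{Tr}L'W_0\equiv D_*$. Therefore, by (20), (23) and (24),
$$0=\operatorname{Tr}\widetilde L'(x)\big(U+\Delta_0(x)\big)=xK_L''(0)-x\operatorname{Tr}\rho_L\mathsf v+O(x^{3/2}).$$
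This proves $K_L''(0)=\operatorname{Tr}\rho_L\mathsf v$.

Finally, expand $\operatorname{Tr}U^\dagger p(x)$ in two ways. Its definition gives $\frac12x^2K_L''(0)+O(x^3)$. The identity $p=\Delta_0\sigma$, with (20) and (23), gives $x^2\operatorname{Tr}\rho_L\mathsf c+O(x^{5/2})$. Hence $\operatorname{Tr}\rho_L\mathsf c$ is real. Part (a) follows with $\mathsf h:=(\mathsf c-\mathsf c^\dagger)/2i$.

***Proof of (b).*** We show that the weighted Taylor coefficients converge. By (18) and part (a),
$$\|\Delta_\mu'(0)\rho_\mu^{1/2}\|_2^2=\operatorname{Re}\operatorname{Tr}\widetilde L_\mu''(0)U\longrightarrow K_{L_0}''(0)=\operatorname{Tr}\rho_0\mathsf v.$$
Also $\Delta_\mu'(0)\rho_\mu=p_\mu'(0)\to b\rho_0$. Expanding the square gives
$$\|(\Delta_\mu'(0)-b)\rho_\mu^{1/2}\|_2\longrightarrow0.\tag{25}$$

Differentiating $p_\mu=\Delta_\mu\sigma_\mu$ twice yields
$$\mathsf c_\mu\rho_\mu\longrightarrow\Gamma:=\tfrac12U^\dagger p_0''(0)-H_0\sigma_0'(0).$$
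By (20) and (22), $U^\dagger p_0(x)(I-\Pi)=O(x^{5/2})$. Also $H_0\sigma_0'(0)(I-\Pi)=0$, by (22) and $H_0\Pi=0$. Hence $\Gamma(I-\Pi)=0$ and $\Pi\Gamma=\mathsf c\rho_0$. We deduce that
$$\rho_\mu^{1/2}\mathsf c_\mu\rho_\mu^{1/2}\longrightarrow\rho_0^{1/2}\mathsf c\,\rho_0^{1/2}.\tag{26}$$
Indeed, the $(j,k)$ entry on the left is $\sqrt{\lambda_j/\lambda_k}\,(\mathsf c_\mu\rho_\mu)_{jk}$, and there are three cases.

* If both eigenvalues have positive limits, use $\Pi\Gamma=\mathsf c\rho_0$.
* If $\lambda_j\to0$ and $\lambda_j\le\lambda_k$, the entry tends to zero. Either its prefactor does, or $\lambda_k\to0$ and $\Gamma(I-\Pi)=0$ applies.
* The transposes of the latter entries tend to zero by (15) and (25).

Equations (15), (25) and (26) imply $\mathsf c+\mathsf c^\dagger=\mathsf v$, since both sides are supported in $\Pi$. Thus $Q(z,z')=\bar z^2\mathsf c^\dagger+z'^2\mathsf c+\bar zz'\mathsf v$. Combining (19), (25) and (26), the matrix
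$$\rho_\mu^{1/2}\big[\widetilde W_\mu(z)^\dagger\widetilde W_\mu(z')-I-(\bar z+z')H_\mu-Q(z,z')\big]\rho_\mu^{1/2}$$
is $o(\mu^2)$ for $|z|,|z'|\le2\ell\mu$. It is analytic in $z'$ and vanishes at $z'=-\bar z$. By Cauchy's estimate, it is $(\bar z+z')\,o(\mu)$ for $|z|,|z'|\le\ell\mu$. Multiplying on both sides by $\rho_\mu^{-1/2}=(H_\mu/\mu)^{1/2}$ proves (7). ∎

## 5 Proof of Theorem 4

Lemma 8 and Proposition 5(a) prove the assertions preceding (5). Put
$$r_\varepsilon:=\max_{v\in[V_-,V_+]}\sqrt v\,\Phi^{-1}(\varepsilon)=\sqrt{V_\varepsilon}\,\Phi^{-1}(\varepsilon).$$
It remains to show that $(-\log\beta_{n,\varepsilon}-nD_*)/\sqrt n\to r_\varepsilon$.

### 5.1 Achievability bound

Choose $L\in\mathscr L_*$ with $v:=K_L''(0)=V_\varepsilon$. Fix $r<r_\varepsilon$ and $\delta>0$.

***A local generator.*** Take $b$ from Proposition 5, and define the Hermitian operator $G:=bU^\dagger+Ub^\dagger$ on $BF$. Then $GU=b$, $U^\dagger GU=0$ and $G^2U=U\mathsf v$. By (6),
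$$\operatorname{Tr}\widetilde L(z)e^{zG}U=1+z^2\big(\tfrac v2-v+\tfrac v2\big)+O(z^3)=1+O(z^3).\tag{27}$$

Complementarity gives $\|\widetilde L(it)\|_1=1$. As in Lemma 2, write $\operatorname{Tr}\widetilde L(it)X=\langle\varphi_t|X|\psi_t\rangle$ with unit vectors. The $A$-marginal of $\psi_t$ is $\tau_t:=(L(it)L(it)^\dagger)^{1/2}$, which tends to $\rho_L$ as $t\to0$.

Fix $u\in\mathbb R$, and put $t=u/\sqrt n$ and $\chi_u:=(U\psi_t)^{\otimes n}$. Equation (27) gives
$$\|\varphi_t^{\otimes n}-e^{iu\widehat G}\chi_u\|\longrightarrow0.\tag{28}$$
In the state $\chi_u$, the observable $\widehat G$ is a normalized sum of independent, bounded, centered variables of variance $\operatorname{Tr}\tau_t\mathsf v\to v$. Its law and all its moments converge to those of $\sqrt v\,\xi$.

By (27), the mean of $G$ in $\varphi_t$ has modulus at most $C\min\{|t|^{3/2},1\}\le C|t|$. Hence every polynomial $q$ satisfies
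$$\|q(\widehat G)\varphi_{u/\sqrt n}^{\otimes n}\|\le C_q(1+|u|)^{\deg q}\qquad\text{for all }n,u.\tag{29}$$
By Cauchy–Schwarz and these moment bounds, (28) remains true after applying $q(\widehat G)$ to the difference.

***Functionals that are small on the alternative.*** Choose a Schwartz probability density $g$ whose Fourier transform is supported in $[-\delta,\delta]$. It extends to an entire function with $|g(u+iy)|\le Ce^{\delta|y|}/(1+u^2)$. Define
$$\Xi_x:=\int_{\mathbb R}g(u)e^{iux}\,\widetilde L(iu/\sqrt n)^{\otimes n}\,du.$$
Shift the contour by $u\mapsto u-i\sqrt n/2$. Lemma 1(b) gives
$$\|\Xi_x\|_{\mathcal M}^*\le Ce^{-(nD_*+(r-\delta)\sqrt n)/2}\qquad(x\le-r).\tag{30}$$

***Assembling the test.*** Since $r<r_\varepsilon$, we have $\Pr(\sqrt v\,\xi<-r)>1-\varepsilon$. This includes the case $v=0$. Choose a continuous $0\le f\le1$, compactly supported in $(-\infty,-r)$, with $\mathbb Ef(\sqrt v\,\xi)>1-\varepsilon$.

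Given $\eta>0$, write $f$ as a finite sum of nonnegative continuous functions $f_j$, each supported within distance $\eta$ of a point $x_j\le-r$. Let $\|\cdot\|_{(v)}$ be the $L^2$ norm for the law of $\sqrt v\,\xi$. Polynomials are dense in this space, so there are real polynomials $q_j$ with $\sum_j\|q_j-f_j\|_{(v)}\le\eta$. Put
$$\Xi:=\sum_j\Xi_{x_j}q_j(\widehat G),\qquad\Xi^\circ:=\int g(u)\,(\tau_{u/\sqrt n}U^\dagger)^{\otimes n}f(\widehat G)\,du.$$
By (30) and Lemma 1(c),
$$\|\Xi\|_{\mathcal M}^*\le\operatorname{poly}(n)\,e^{-(nD_*+(r-\delta)\sqrt n)/2}.\tag{31}$$

The functional $\langle\varphi|\cdot|\psi\rangle$ has trace norm at most $\|\varphi\|\|\psi\|$. Apply (28) for each fixed $u$, and use (29) for dominated convergence. This gives
$$\limsup_n\|\Xi-\Xi^\circ\|_1\le\int g(u)\Big\|\sum_je^{iu(x_j-\,\cdot\,)}q_j-f\Big\|_{(v)}du\le\eta\int(1+|u|)g(u)\,du.$$
Similarly,
$$\operatorname{Tr}\Xi^\circ U^{\otimes n}\to\mathbb Ef(\sqrt v\,\xi),\qquad\limsup_n\|\Xi^\circ\|_1\le\|f\|_{(v)}\le\big(\mathbb Ef(\sqrt v\,\xi)\big)^{1/2}.$$
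For sufficiently small $\eta$, we obtain
$$\liminf_n\frac{|\operatorname{Tr}\Xi U^{\otimes n}|}{\|\Xi\|_1}>\sqrt{1-\varepsilon},$$
and $\|\Xi\|_1$ stays bounded away from zero. Lemma 2(b) and (31) yield
$$-\log\beta_{n,\varepsilon}\ge nD_*+(r-\delta)\sqrt n-O(\log n).$$
Since $r<r_\varepsilon$ and $\delta>0$ were arbitrary, this proves achievability.

### 5.2 Converse bound

Suppose the converse fails. Then there are $\zeta>0$ and, along a subsequence of $n$, testers $(\psi_n,T_n)$ with type-I error at most $\varepsilon$ and worst-case type-II error
$$\beta_n\le e^{-nD_*-(r_\varepsilon+4\zeta)\sqrt n}.\tag{32}$$
Apply Proposition 5 with $\mu=\zeta/(d\sqrt n)$. All limits below are taken along the resulting subsequence.

Let $\mathfrak B$ be the closure, in the norm $\sup_n\|P_n\|$, of the sequences given by fixed polynomials in input averages $S^{\rm av}$. It contains $f(S^{\rm av})$ for Hermitian $S$ and continuous $f$. Call a sequence $X_n$, bounded in operator norm, *negligible* if $\|X_nP_n\|_{T_n}\to0$ for all $P\in\mathfrak B$. It suffices to check polynomial $P$.

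The first lemma excludes inputs whose averages are not optimal.

**Lemma 9 (Localization).** Let $S$ be Hermitian and $m:=\max_{L\in\mathscr L_*}\operatorname{Tr}\rho_LS$. If $f$ is bounded, continuous and supported in $[m+2\eta,\infty)$ for some $\eta>0$, then $U^{\otimes n}f(S^{\rm av})$ is negligible.

*Proof.* By Lemma 8(b), choose $a>0$ with $\Lambda(aS)\le D_*+a(m+\eta)$. Fix $s>0$, put $\theta=s/n$, and take a norming curve $W$ for $U(I+\theta aS)$. For polynomial $P$, apply the three-lines theorem to $T_n^{1/2}W(z)^{\otimes n}P_n\psi_n$. Lemmas 1 and 2(a) give
$$\|U^{\otimes n}(I+\theta aS)^{\otimes n}P_n\|_{T_n}\le\big(1+\theta\Lambda_\theta(aS)\big)^n\|P_n\|^{1-2\theta}\big(\operatorname{poly}(n)\beta_n\big)^\theta.$$
We have $(I+\theta aS)^{\otimes n}=e^{saS^{\rm av}}+O(1/n)$. By Lemma 7 and (32),
$$\limsup_n\|U^{\otimes n}e^{saS^{\rm av}}P_n\|_{T_n}\le e^{sa(m+\eta)}\sup_n\|P_n\|.$$
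This extends by continuity to all $P\in\mathfrak B$. Replace $P_n$ by $e^{-saS^{\rm av}}f(S^{\rm av})P_n$. The right side becomes $O(e^{-sa\eta})$, and we let $s\to\infty$. ∎

The second lemma is a central limit theorem in operator norm, so it holds simultaneously for all entangled inputs. Put
$$\Psi_n(u):=\widetilde W_\mu(u/\sqrt n)^{\otimes n},\qquad\widehat H:=\widehat{H_\mu}\ge0.$$

**Lemma 10.** For fixed $\ell$, the operators $\Psi_n(u)$ are bounded uniformly for large $n$ on $\{|u|\le\ell,\ \operatorname{Re}u\le0\}$. For fixed $u,u'$ with negative real parts,
$$\big\|\Psi_n(u)^\dagger\Psi_n(u')-e^{(\bar u+u')\widehat H}e^{Q(u,u')^{\rm av}}\big\|\longrightarrow0.\tag{33}$$

*Proof.* For $z=z'=u/\sqrt n$ with $\operatorname{Re}u\le0$, the right side of (7) is at most $(1+C/n)I$. This proves boundedness.

Put $w:=-(\bar u+u')$ and $Q:=Q(u,u')$, so $\operatorname{Re}w>0$. Since $H_\mu$ is bounded, the logarithm of (7) at $(u/\sqrt n,u'/\sqrt n)$ is
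$$-\frac{wH_\mu}{\sqrt n}+\frac Qn+\frac{H_\mu^{1/2}\,o(1)\,H_\mu^{1/2}}{\sqrt n}+O(n^{-3/2}).$$
Summing over sites gives $\Psi_n(u)^\dagger\Psi_n(u')=e^{Z_1}$, where
$$Z_1=Z_0+N+O(n^{-1/2}),\qquad Z_0:=-w\widehat H+Q^{\rm av}.$$
By Cauchy–Schwarz, the term $N$ satisfies
$$|\langle a|N|a'\rangle|\le o(1)\,\|\widehat H^{1/2}a\|\,\|\widehat H^{1/2}a'\|.\tag{34}$$

For large $n$, each $Z\in\{Z_0^\dagger,Z_1\}$ obeys $\operatorname{Re}Z\le-\frac12(\operatorname{Re}w)\widehat H+CI$. Differentiating $\|e^{sZ}a\|^2$ shows that $\|e^{sZ}\|\le C$ for $s\in[0,1]$ and that
$$\int_0^1\|\widehat H^{1/2}e^{sZ}a\|^2ds\le C\|a\|^2.$$
Insert these bounds and (34) into Duhamel's formula
$$e^{Z_1}-e^{Z_0}=\int_0^1e^{(1-s)Z_0}(Z_1-Z_0)e^{sZ_1}\,ds.$$
Cauchy–Schwarz gives $\|e^{Z_1}-e^{Z_0}\|\to0$. Finally, $\|[\widehat H,Q^{\rm av}]\|=O(n^{-1/2})$, and the semigroups involved are bounded on $[0,1]$. Duhamel's formula therefore also gives $e^{Z_0}=e^{-w\widehat H}e^{Q^{\rm av}}+O(n^{-1/2})$. ∎

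We now derive a contradiction from (32).

***Choice of a cutoff.*** Put $r:=r_\varepsilon+2\zeta$. For $v\in[V_-,V_+]$,
$$\Pr(r+\sqrt v\,\xi\ge\zeta)\ge\Phi\Big(\Phi^{-1}(\varepsilon)+\frac{\zeta}{1+\sqrt{V_+}}\Big)>\varepsilon.$$
Thus, for a sufficiently small $\delta\in(0,1)$, the nonincreasing function $\phi(y):=\min\{1,e^{-(r+y)/\delta}\}$ satisfies
$$a_0:=\sup_{v\in[V_-,V_+]}\big(\mathbb E\phi(\sqrt v\,\xi)^2\big)^{1/2}<\sqrt{1-\varepsilon}.$$
Choose $\ell\ge1$ so large that $\eta:=1/(\pi\delta\ell)$ satisfies $a_0+3\eta<\sqrt{1-\varepsilon}$.

Let $\gamma$ be the upward imaginary axis with its part between $-i\ell$ and $i\ell$ replaced by the broken line $\gamma_0$ through $-1$. Define
$$\nu(du):=-\frac1{2\pi i}\,\frac{e^{ru}}{u(1+\delta u)}\,du.$$
The poles $0$ and $-1/\delta$ lie on opposite sides of $\gamma$. Closing the contour to the right or to the left, according to the sign of $r+y$, gives
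$$\int_\gamma e^{uy}\nu(du)=\phi(y).\tag{35}$$
The total variation of $\nu$ on $\gamma\setminus\gamma_0$ is at most $\eta$.

***Decomposition of the null isometry.*** Since $\Psi_n(0)=U^{\otimes n}$, the residue theorem gives $U^{\otimes n}=X_n+X_n'+Y_n$, where
$$X_n:=\int_{\gamma_0}\Psi_n\,d\nu,\qquad X_n':=\int_{\gamma\setminus\gamma_0}\Psi_n\,d\nu,\qquad Y_n:=-\int_{\operatorname{Re}u=\sqrt n/2}\Psi_n\,d\nu,$$
and all contours are oriented upward. We have $\|X_n'\|\le\eta$. The sequence $X_n$ is bounded by Lemma 10, so $Y_n$ is bounded too. Lemma 1(b) gives
$$\|Y_n\|_{\mathcal M}^2\le Ce^{nD_\mu+r\sqrt n}\le Ce^{nD_*+(r_\varepsilon+3\zeta)\sqrt n}.$$
By (32) and Lemmas 1(c) and 2(a), $Y_n$ is negligible.

***The Gaussian bound.*** Consider the $C^*$-algebra of bounded sequences of operators on $A^n$, modulo sequences tending to zero. Its norm is the limit superior of the operator norms. The classes of $e^{-\widehat H}$, $\mathsf v^{\rm av}$ and $\mathsf h^{\rm av}$ commute, because their commutators are $O(n^{-1/2})$.

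By Lemma 10 and dominated convergence, the class of $X_n^\dagger X_n$ is the following continuous function of these three elements:
$$\mathcal I(y,v,h):=\iint_{\gamma_0\times\gamma_0}y^{-(\bar u+u')}\exp\Big(\tfrac12(\bar u+u')^2v+i(u'^2-\bar u^2)h\Big)\overline{\nu(du)}\,\nu(du').$$
Here $y\in[0,1]$, and $\mathcal I(0,v,h)=0$. For $s\ge0$ and $v\in[V_-,V_+]$, equation (35) and the monotonicity of $\phi$ give
$$\mathcal I(e^{-s},v,0)=\mathbb E\Big|\int_{\gamma_0}e^{u(s+\sqrt v\,\xi)}\nu(du)\Big|^2\le(a_0+\eta)^2.$$

Choose continuous functions $f_1,f_2$ with values in $[0,1]$, equal to one near $[V_-,V_+]$ and near $0$ respectively. By uniform continuity of $\mathcal I$ on compact sets, their supports can be chosen so that $|\mathcal I(y,v,h)|\le(a_0+2\eta)^2$ whenever $f_1(v)f_2(h)\ne0$. With $P_n:=f_2(\mathsf h^{\rm av})f_1(\mathsf v^{\rm av})$, the functional calculus gives
$$\limsup_n\|X_nP_n\|\le a_0+2\eta.\tag{36}$$

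On the other hand,
$$I-P_n=\big(I-f_1(\mathsf v^{\rm av})\big)+\big(I-f_2(\mathsf h^{\rm av})\big)f_1(\mathsf v^{\rm av}).$$
By (6) and Lemma 9, applied to $S=\pm\mathsf v$ and $S=\pm\mathsf h$, the sequence $U^{\otimes n}(I-P_n)$ is negligible. So is $Y_nP_n$. Using (36), we conclude that
$$\sqrt{1-\varepsilon}\le\limsup_n\|U^{\otimes n}\|_{T_n}\le\limsup_n\|(X_n+X_n')P_n\|\le a_0+3\eta<\sqrt{1-\varepsilon}.$$
This contradiction proves the converse, and hence Theorem 4. ∎

## 6 Other game models and special channels

We first transfer the expansion to other information patterns of [FCC+26] and to an IID jammer.

> **Corollary 11.** Under the assumptions of Theorem 4, the expansion (5) holds for an entangled tester against an entangled jammer in all four information patterns. It also holds, with the same coefficients, for an entangled tester against a secret IID jammer.

*Proof.* Hypothesis awareness is irrelevant because the null channel ignores $E$.

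A tester is equivalently an operator $0\le\Theta\le\rho\otimes I_{B^n}$, where $\rho$ is a state on $A^n$. It accepts a map with Choi operator $J$ with weight $\operatorname{Tr}\Theta J$. The feasible operators $\Theta$ form a compact convex set, and the type-II error is bilinear in $(\Theta,\omega)$. By the minimax theorem, the public and secret values agree for every $n$.

The function $\omega\mapsto\min_\Theta\operatorname{Tr}\Theta\mathcal J^{\otimes n}(\omega)$ is concave and permutation invariant, so it has a permutation-invariant maximizer. Every permutation-invariant state on $E^n$ is dominated by $(n+1)^{(\dim E)^2-1}$ times a mixture of IID states [CKR09]. Restricting a secret jammer to IID states therefore changes $-\log\beta_{n,\varepsilon}$ by $O(\log n)$. ∎

> **Corollary 12.** Under the assumptions of Theorem 4, the following hold.
>
> (a) If all $L\in\mathscr L_*$ have the same input state $\rho_L$, then $V_-=V_+$.
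>
> (b) If $\mathcal N$ is unitary, then $-\log\beta_{n,\varepsilon}=nD_*+o(\sqrt n)$ for every $\varepsilon\in(0,1)$.

*Proof.* Part (a) follows from (6). For (b), take $F$ trivial and $U$ unitary. Then $U^\dagger b=0$ forces $b=0$, so $V_\pm=0$. ∎

Part (b) also detects nonadditivity. Suppose that $E$ is trivial, $\mathcal N$ is unitary, and an optimal one-use input has positive relative entropy variance. Then $D_*$ strictly exceeds the one-use relative entropy. Otherwise, repeating that input and applying (1) with $\varepsilon>1/2$ would contradict (b).

**Example 13 (States).** Let $A$ and $E$ be trivial, with output states $\rho$ and $\sigma>0$, and take $\check U=\rho^{1/2}$. The curve defined by
$$\operatorname{Tr}L(z)X=\operatorname{Tr}\rho^{1/2+z}\sigma^{-z}\check X$$
belongs to $\mathscr L_U$, and $K_L(z)=\log\operatorname{Tr}\rho^{1+z}\sigma^{-z}$. Thus $K_L'(0)=D(\rho\|\sigma)$ and $K_L''(0)=V(\rho\|\sigma)$. The curve is optimal by the quantum Stein's lemma. By Corollary 12(a), Theorem 4 reproduces the first two terms of (1).

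## 7 Conclusion

Parallel channel discrimination against a full-rank alternative obeys a Gaussian law at second order. This holds when the first-order exponent is nonadditive, and when an entangled jammer controls part of the alternative. The variance is a linear function of the optimal input state, and it vanishes for unitary null channels.

The theorem does not cover every minimax game. We have not treated a jammer that also acts under the null hypothesis, or an adaptive tester. Assumption (FR) is used both to compare the two norms and to make local modifications inexpensive, and we make no claim without it. The proof also gives no rate for the $o(\sqrt n)$ term and no efficient algorithm for $V_\pm$, whose definition involves an optimization over analytic functions.
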